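# From Certified to Exact Data Removal: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified removal asks that a model from which data was removed be hard to distinguish from one trained without that data. Exact removal asks that the two have the same distribution. How much can the weaker requirement save? We answer this for all learning tasks at once, with the cost of an update measured by an arbitrary metric on models, such as the number of bits rewritten. If certified removal is $S$ times cheaper than re-training, then a comparably accurate learner admits exact removal that is $\Omega(S^{1/3})$ times cheaper than re-training. The exponent $1/3$ is optimal. If only replacements of the model are counted, the optimal exponent is $1/2$. The conversion is information-theoretic, and we show that it cannot treat models as black boxes. We also give an unconditional separation between the running times of certified and exact removal.

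## 1 Introduction

When a person withdraws their data, the natural standard for a trained model is that it should be distributed as if the data had never been collected. Guo et al. (2020) relaxed this standard to *certified removal*, in which the two distributions need only be $(\epsilon,\delta)$-indistinguishable. The relaxation is meant to make removal cheaper, and much of the later literature has adopted it. Exact and certified mechanisms have since been developed side by side, one model class at a time. Is there a task for which certified removal is cheap, while exact removal is essentially as expensive as re-training?

We study this question in the optimal-transport framework of Ullah et al. (2021), where an update is charged for the change that it makes to the model. We allow the charge to be any metric. In this framework the answer is no: *every certified-removal scheme can be converted into an exact one that keeps the cube root of its speed-up.* We make no assumptions on the loss, the model class or the data. The given scheme may keep arbitrary hidden state. The exact scheme needs none, and it supports unlimited removals and insertions.

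The table summarizes the results for fixed $\epsilon$ and $\delta$.

| Setting | Certified speed-up | Exact speed-up | Reference |
|---|---|---|---|
| Any metric cost | $S$ | $\Omega(S^{1/3})$, optimal | Corollary 1, Theorem 3 |
| All-or-nothing cost | $S$ | $\Omega(S^{1/2})$, optimal | Corollary 2, Theorem 3 |
| Model frozen for $S$ removals, $\delta=0$ | $S$ | $\Omega(S)$ | Theorem 2 |

These upper bounds control the size of an update. They do not control the computation needed to choose it, and our conversion is not efficient in that sense. Section 4 shows that a conversion which never inspects the models cannot achieve them. It also gives a task on which certified removal takes constant amortized time, whereas exact removal must rewrite $\Omega(\sqrt n)$ bits.

## 2 Certified and Exact Removal

Datasets are subsets of a finite universe, and models belong to a finite set $\mathcal H$. Our upper bounds do not depend on the size of either set. A learner $A$ maps a dataset $D$ to a random model with distribution $\mu_D$.

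A *removal scheme* for $A$ publishes a model $h_0\sim\mu_D$. It then receives distinct requests $x_1,\dots,x_k\in D$, fixed in advance, and publishes $h_1,\dots,h_k$. It may keep any hidden state, including the original data and its own random choices.

Let $D_k=D\setminus\{x_1,\dots,x_k\}$. The scheme is *$(\epsilon,\delta)$-certified for $m$ removals* on a family $\mathcal F$ of datasets if, for all $D\in\mathcal F$, all sequences of $k\le m$ requests and all $\mathcal T\subseteq\mathcal H$,

$$
P(h_k\in\mathcal T)\le e^{\epsilon}\mu_{D_k}(\mathcal T)+\delta
\quad\text{and}\quad
\mu_{D_k}(\mathcal T)\le e^{\epsilon}P(h_k\in\mathcal T)+\delta .
$$

For $m=1$ this is the guarantee of Guo et al. (2020). When $\mathcal F$ is not mentioned, it contains all datasets. The scheme is *exact* if $h_k\sim\mu_{D_k}$ for every dataset and every sequence of requests.

**Cost of removal.** Let $\kappa$ be a metric on $\mathcal H$ with $\kappa\le R$. The $k$-th request costs $\mathbb E\,\kappa(h_{k-1},h_k)$. Re-training can produce any model and is charged $R$, so a scheme with cost $c$ per request has *speed-up* $R/c$. Examples include:

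- the number of parameters, or bits, that are rewritten;
- the *all-or-nothing* cost $\mathbf 1\{h\ne h'\}$, which counts replacements of the model;
- a small charge for changing the last layer of a network, and $R$ for changing its feature extractor.

**Why the learner must change.** Suppose that $A$ outputs one bit, equal to $1$ with probability $1/(1+e^{\pm\epsilon})$ according to the parity of $|D|$. Doing nothing is $(\epsilon,0)$-certified for any number of removals. Yet an exact scheme for this learner must change the bit with probability at least $\tanh(\epsilon/2)$ at every request. A general conversion therefore has to modify the learner. We require that the modification preserve its accuracy on every dataset.

**Connection to group privacy.** Group privacy turns a very small effect of each example into a small effect of $m$ examples. A certificate for $m$ removals gives only the second kind of information, because a single example may use up the entire allowance. Our main theorem is a converse to group privacy that remains valid when the model moves between requests.

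## 3 Exact Removal Mechanisms

We first give the general conversion and its consequences, and then treat frozen feature extractors.

### 3.1 Arbitrary Models

Let $W$ denote the Wasserstein distance for $\kappa$, that is, the least expected cost of a coupling. It suffices to find accurate distributions $\nu_D$ for which $W(\nu_D,\nu_{D\setminus x})$ is always small. The mechanism can then follow an optimal coupling.

**Matching nearby datasets.** Suppose that $D$ and $D'$ differ in at most $m$ examples. Running the given scheme from each of them down to $D\cap D'$ produces two overlapping distributions. This yields a cheap *partial* coupling of $\mu_D$ and $\mu_{D'}$. Completing it directly could cost about $\epsilon R$, which is a constant fraction of re-training.

**Averaging along a walk.** By minimax duality, it is enough to control the average cost under an arbitrary distribution on pairs of neighboring datasets. Such a distribution defines a stationary random walk $X_0,\dots,X_m$ on datasets. To train on $D$, we proceed as follows.

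1. Sample a walk that visits $D$ at a uniformly random time in $\{1,\dots,m\}$.
2. Train on $X_0$. If the partial coupling with $X_m$ leaves the model unmatched, start again.
3. Move the model to $D$ along the partial coupling of $X_0$ with $D$.

The matched mass can be viewed from either end of the walk. From $X_0$ it is a bounded martingale in forward time, and from $X_m$ it is a bounded martingale in backward time. Each changes by $O(1/\sqrt m)$ in a typical step. Switching between the two views costs only as much as the partial coupling.

**Achieving exact removal.** This argument gives our main result.

**Theorem 1.** *Suppose that a scheme for $A$ is $(\epsilon,\delta)$-certified for $m$ removals on $\mathcal F$, and that $\mathbb E\,\kappa(h_0,h_k)\le B$ for every $D\in\mathcal F$ and every sequence of $k\le m$ requests. Put*

$$
\gamma=e^{-2\epsilon},\qquad \omega=\gamma-2\delta,\qquad \sigma=1-\gamma+\sqrt{2\delta},
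$$

*and assume that $\omega>0$. Then there is a learner with distributions $\nu_D$, and an exact scheme for it without hidden state, such that:*

*(i) For all $D$ and $\mathcal T\subseteq\mathcal H$,*

$$
\nu_D(\mathcal T)\le\frac{\mu_D(\mathcal T)+2\delta}{\gamma\omega}. \tag{1}
$$

*In particular, $\nu_D$ and $\mu_D$ are within $4\epsilon+4\delta$ in total variation.*

*(ii) The scheme remains exact under any fixed sequence of removals and insertions. Every request that leads from one dataset in $\mathcal F$ to another costs at most*

$$
\frac1\omega\left(\frac{10B}{\gamma}+\frac{4\sigma R}{\sqrt m}\right). \tag{2}
$$

Part (i) transfers any high-probability accuracy guarantee. For $\epsilon\le1$ and $\delta\le0.01$, a bad event of probability $p$ under the old learner has probability $O(p+\delta)$ under the new one.

The family $\mathcal F$ is arbitrary. A certificate that holds only for large or well-conditioned datasets therefore yields exactness on all datasets, with the cost bound holding on the good ones.

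### 3.2 Consequences

In this subsection $\epsilon\le1$ and $\delta\le0.01$, and all implied constants are absolute.

**Long sequences of requests.** Suppose that each request costs at most $c$, where $0<c\le R$. The triangle inequality gives $B=cm$. A longer walk thus increases the first term of (2) and decreases the second. Choosing $m=\max\{1,\lceil(\sigma R/c)^{2/3}\rceil\}$ balances them.

**Corollary 1.** *If a scheme is $(\epsilon,\delta)$-certified for any number of removals at cost $c$ per request, then a learner satisfying (1) admits exact removal at cost*

$$
O\Big(c+c^{1/3}\big((\epsilon+\sqrt\delta)R\big)^{2/3}\Big).
$$

*In particular, a certified speed-up of $S$ gives an exact speed-up of $\Omega(S^{1/3})$.*

Up to the change in failure probability, certified removal at cost $o(R)$ is therefore possible if and only if exact removal at cost $o(R)$ is possible. Lower bounds transfer as well. If exact removal costs at least $\alpha R$ for every learner satisfying (1), then certified removal for $A$ costs $\Omega(\alpha^3R)$, whatever hidden state it uses.

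**Frequency of re-training.** The exponent improves for the all-or-nothing cost. Suppose that each request changes the model with probability at most $\rho$, where $0<\rho\le\delta$, and let $m=\lfloor\delta/\rho\rfloor$. The first $m$ requests change the model with probability at most $\delta$. Doing nothing is then $(\epsilon,\delta+e^\epsilon\delta)$-certified for $m$ removals. We apply Theorem 1 with $B=0$.

**Corollary 2.** *Suppose that a scheme is $(\epsilon,\delta)$-certified for any number of removals and changes the model with probability at most $\rho\in(0,\delta]$ per request. Then a learner satisfying (1), with $4\delta$ in place of $\delta$, admits exact removal that changes the model with probability $O\big((1+\epsilon/\sqrt\delta)\sqrt\rho\big)$ per request.*

### 3.3 Frozen Feature Extractors

For deep networks, Guo et al. (2020) train a differentially private feature extractor, leave it frozen, and remove data only from the linear layer. To support $m$ removals, they divide the privacy parameter by $m$. The next result shows that, for $\delta=0$, every frozen extractor can be replaced by one of this form. It also shows that exactness then requires no more re-training.

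**Theorem 2.** *Suppose that doing nothing is $(\epsilon,0)$-certified for $m$ removals. Then there is a $(2\epsilon/m)$-differentially private learner with $e^{-2\epsilon}\mu_D\le\nu_D\le e^{2\epsilon}\mu_D$ for all $D$. It admits an exact scheme that, with probability $e^{-2\epsilon/m}$ per request, keeps the model without reading either the model or the data.*

Suppose that the linear layer has an exact mechanism for fixed features, as least squares does. We apply that mechanism when the extractor is kept, and refit the layer when the extractor is replaced. The whole network then has exact removal. Its extractor is replaced once per $\Omega(m/\epsilon)$ requests on average, compared with once per $m$ requests when the certified scheme is restarted after exhausting its budget.

## 4 Lower Bounds

All of our examples use the universe $\{1,\dots,n\}$, where example $i$ is the $i$-th basis vector. Write $\chi_D(i)=1$ if $i\in D$ and $\chi_D(i)=-1$ otherwise. A weight vector $h$ *succeeds* if its score $\langle h,\chi_D\rangle$ reaches a given threshold. Success probabilities are taken over the learner and a uniformly random $D$. The lower bounds allow the exact scheme to choose its own learner and to keep hidden state.

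### 4.1 Optimality of the Exponents

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, let $m\ge1$, and put $s=\lceil\sqrt{2m\ln(1.5/\delta)}/\epsilon\rceil$. There are a task and a metric with $R=2s$ such that:*

*(i) A learner that succeeds with probability at least $0.99$ has a scheme that is $(\epsilon,\delta)$-certified for any number of removals. Each request costs at most $1/m$ and changes the model with probability at most $1/m$.*

*(ii) Every exact scheme whose learner succeeds with probability at least $1/2$ has a request that costs at least $1/20$. That request changes the model with probability at least $1/(40s)$.*

*The cost bounds also hold, with $1/30$ in place of $1/20$, for a task whose models are bit strings, where the cost is $4s$ times the fraction of bits rewritten.*

For fixed $\epsilon$ and $\delta$, the certified speed-up is $\Omega(m^{3/2})$ and the exact speed-up is $O(m^{1/2})$. The exponent in Corollary 1 is therefore optimal. Under the all-or-nothing cost, the two speed-ups are $\Omega(m)$ and $O(m^{1/2})$, which matches Corollary 2.

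The certified scheme gains by batching. Its noise hides $m$ pending requests, which it then serves with one update of unit cost. An exact scheme cannot wait. It must pay for such an update at every request, or else make a much larger change on a $1/\sqrt m$ fraction of the requests.

### 4.2 Running Time

A lower bound on the number of bits rewritten is also a lower bound on time. The next example has an efficient certified scheme, so the separation needs no complexity assumption.

**Theorem 4.** *Fix $\epsilon,\delta\in(0,1)$. For infinitely many $n$ there is a task with $O(n)$-bit models such that:*

*(i) A learner that succeeds with probability at least $0.99$ supports any number of $(\epsilon,\delta)$-certified removals in $O(1)$ amortized time on a word RAM.*

*(ii) Every exact scheme whose learner succeeds with probability at least $1/2$ rewrites $\Omega(\sqrt n)$ bits in expectation on some request.*

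### 4.3 Black-Box Conversions

Call a scheme *opaque* if it obtains models only by running $A$ with fresh randomness on datasets of its choice, never inspects them, and always publishes one of them. Subsampling, input perturbation and keeping spare models are opaque techniques.

Let $A_\beta$ output independent signs $h_i$ with $\mathbb Eh_i=\beta\chi_D(i)$. For $\beta=\epsilon/(3m)\le1/2$, doing nothing is $(\epsilon,0)$-certified for $m$ removals. No opaque exact scheme benefits from this, however large $m$ is.

**Theorem 5.** *Let $n$ be even and $\beta\in(0,1)$. Suppose that an opaque exact scheme runs $A_\beta$ at most $N$ times during training, and that its expected score is at least $0.9\beta n$ on every dataset. If $k=\lceil6\ln(12N)\rceil\le n/20$, then for some dataset and some $k$ requests it runs $A_\beta$ again with probability at least $1/4$.*

## 5 Related Work

Exact removal was studied by Cao and Yang (2015), Ginart et al. (2019) and Bourtoule et al. (2021), and it is closely related to history independence of data structures (Naor and Teague, 2001). The closest earlier work is that of Ullah et al. (2021). They formulated exact removal as optimal transport and obtained mechanisms for convex losses from learners that are stable in total variation, which Ullah and Arora (2023) then improved. Varma and Yoshida (2021) study the same transport distance for graph algorithms. These works design learners that are very stable under a single change. Theorem 1 derives such stability from an arbitrary removal certificate.

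Certified removal for convex losses was developed further by Neel et al. (2021) and Sekhari et al. (2021). Huang and Canonne (2023) showed that, for convex losses, removal without side information has the deletion capacity given by differential privacy. Regehr et al. (2026) compared the statistical error of approximate and exact removal for smooth, strongly convex losses. Bun et al. (2023) related privacy to replicability for tasks with independent samples, at a polynomial cost in sample size. We know of no earlier result that determines the gap between the costs of certified and exact removal for arbitrary tasks and mechanisms.

Several of our tools come from metric geometry. The reduction of an extension problem to an inequality for Markov chains is due to Ball (1992). Forward and backward martingales were used by Lyons and Zheng (1988), and for Lipschitz extension by Naor et al. (2006). We apply them to the two marginals of a partial coupling, which requires no geometric assumption on the model space. The exponent in Corollary 2 parallels the Hölder extension theorem of Minty (1970).

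The proof of Theorem 2 adapts the extension argument of Borgs et al. (2018). Our score inequality is a form of the argument that stability implies generalization (Bassily et al., 2016). The bit encoding in Theorem 3 combines homology covers (Arzhantseva et al., 2012) with random parities (Kushilevitz et al., 2000).

## 6 Conclusion

We have determined how much certified removal can save over exact removal when updates are charged by a metric. The relaxation can cube the speed-up over re-training, and it can do no more. Three questions remain. (1) Our conversion is existential, and it would be useful to identify natural model classes for which it can be computed efficiently. (2) The certified scheme in Theorem 3 hides a list of pending requests. We do not know the optimal exponent when hidden state is forbidden. (3) We have assumed that requests are fixed in advance, which leaves open the case of requests that depend on published models.

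## A Appendix

We prove the theorems in the order in which they were stated. Measures on $\mathcal H$ are treated as vectors, and $\xi(F)=\sum_h\xi(h)F(h)$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Under the hypotheses of Theorem 1, let $D,D'\in\mathcal F$ satisfy $|D\triangle D'|\le m$. There is a nonnegative measure $\Gamma_{D,D'}$ on $\mathcal H^2$ such that*

$$
\sum_{h,h'}\Gamma_{D,D'}(h,h')\,\kappa(h,h')\le2B .
$$

*Its marginals are $f\mu_D$ and $f'\mu_{D'}$ for functions $f,f':\mathcal H\to[0,1]$. The function $f$ satisfies*

$$
\mu_D\big((\gamma-f)_+\big)\le2\delta,\qquad
\mu_D(f)\ge\omega,\qquad
\mu_D\big((1-f)^2\big)\le\sigma^2, \tag{3}
$$

*and $f'$ satisfies the same bounds with respect to $\mu_{D'}$.*

*Proof.* Train on $D$ and remove $D\setminus D'$ in a fixed order. Let $h$ be the initial model and $g$ the final one. Let $p$ be the law of $g$, and let $p(h\mid g)$ be the conditional law of $h$. Define $q$ and $q(h'\mid g)$ in the same way, starting from $D'$ and removing $D'\setminus D$.

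Both $p$ and $q$ are certified with respect to $\mu_{D\cap D'}$, so $p(\mathcal T)\le e^{2\epsilon}q(\mathcal T)+(1+e^\epsilon)\delta$. Multiplying by $\gamma$ and taking $\mathcal T=\{\gamma p>q\}$ gives $\sum_g(\gamma p(g)-q(g))_+\le2\delta$. Define

$$
\Gamma_{D,D'}(h,h')=\sum_g\min\{p(g),q(g)\}\,p(h\mid g)\,q(h'\mid g).
$$

The cost bound follows from $\kappa(h,h')\le\kappa(h,g)+\kappa(g,h')$, bounding the minimum by $p$ in the first term and by $q$ in the second.

The first marginal is $f\mu_D$ with $f(h)=\mathbb E[\min\{1,q(g)/p(g)\}\mid h]$. By Jensen's inequality,

$$
\mu_D\big((\gamma-f)_+\big)\le\sum_g(\gamma p(g)-q(g))_+\le2\delta .
$$

Since $f\ge\gamma-(\gamma-f)_+$, we get $\mu_D(f)\ge\omega$. The same inequality gives $0\le1-f\le1-\gamma+(\gamma-f)_+$. As $(\gamma-f)_+\le1$, the $L^2(\mu_D)$ norm of $1-f$ is at most $1-\gamma+\sqrt{2\delta}=\sigma$. The argument for $f'$ is symmetric. ∎

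**Step 1: a norm for partial couplings.** For a signed measure $\xi$, let

$$
\|\xi\|=\max\{\xi(F): F\text{ is 1-Lipschitz for }\kappa,\ |F|\le R\}.
$$

This norm has three properties.

- **(N1)** $\|\xi\|\le R\|\xi\|_1$.
- **(N2)** If $\Gamma\ge0$ has marginals $a$ and $b$, then $\|a-b\|\le\sum\Gamma(h,h')\kappa(h,h')$.
- **(N3)** If $\lambda,\lambda'\ge0$ have mass at least $\omega$, then their normalizations are within $\|\lambda-\lambda'\|/\omega$ in $W$.

The first two are immediate. For (N3), Kantorovich–Rubinstein duality (Villani, 2009) states that $W(\nu,\nu')$ is the maximum of $(\nu-\nu')(F)$ over 1-Lipschitz $F$. Take a maximizer for the two normalizations, and shift it so that $\lambda'(F)=0$. Its oscillation is at most $R$, so $|F|\le R$. The distance then equals $(\lambda-\lambda')(F)/\|\lambda\|_1$.

**Step 2: reduction to a random walk.** Let $\mathcal E$ be the set of pairs $\{D,D\setminus x\}$ with both members in $\mathcal F$. If $\mathcal E$ is empty, take $\nu=\mu$ and go to Step 6.

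Let $\mathcal C$ be the set of families $\nu=(\nu_D)$ of probability distributions that satisfy (1). It is compact and convex, and it contains $\mu$. For a distribution $w$ on $\mathcal E$, put

$$
\Phi(\nu,w)=\sum_{\{D,D'\}\in\mathcal E}w(\{D,D'\})\,W(\nu_D,\nu_{D'}).
$$

This function is continuous, convex in $\nu$ and linear in $w$. The minimax theorem (Sion, 1958) gives

$$
\min_{\nu\in\mathcal C}\ \max_{\{D,D'\}\in\mathcal E}W(\nu_D,\nu_{D'})=\max_w\ \min_{\nu\in\mathcal C}\Phi(\nu,w).
$$

It therefore suffices to fix $w$ and find $\nu\in\mathcal C$ for which $\Phi(\nu,w)$ is at most (2).

Draw an edge from $w$ and orient it uniformly at random, obtaining $(X,Y)$. The datasets $X$ and $Y$ have the same law. Hence there is a stationary Markov chain $X_0,\dots,X_m$ in which every pair $(X_{t-1},X_t)$ is distributed as $(X,Y)$. Any two datasets on this walk differ in at most $m$ examples.

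Let $a=f\mu_{X_0}$ and $b=f'\mu_{X_m}$ be the marginals of $\Gamma_{X_0,X_m}$. These are random measures of mass at least $\omega$, and $\|a-b\|\le2B$ by (N2). For $D$ in the support of $X$, define

$$
\lambda^t_D=\mathbb E[a\mid X_t=D],\qquad \lambda_D=\frac1m\sum_{t=1}^m\lambda_D^t .
$$

**Step 3: two martingales.** Let $f_t=\mathbb E[f\mid X_0,\dots,X_t]$ and $a_t=f_t\mu_{X_0}$. The weights $\mu_{X_0}$ are known at time $0$. Orthogonality of martingale increments and (3) give

$$
\sum_{t=1}^m\mathbb E\,\mu_{X_0}\big((f_t-f_{t-1})^2\big)\le\mathbb E\,\mu_{X_0}\big((1-f)^2\big)\le\sigma^2 .
$$

By Cauchy–Schwarz, $\sum_t\mathbb E\|a_t-a_{t-1}\|_1\le\sigma\sqrt m$.

Given $X_{t-1}$, the state $X_t$ is independent of the earlier states. Therefore

$$
U_t:=\mathbb E[a\mid X_{t-1},X_t]-\mathbb E[a\mid X_{t-1}]=\mathbb E[a_t-a_{t-1}\mid X_{t-1},X_t].
$$

Jensen's inequality and (N1) now give

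$$
\sum_{t=1}^m\mathbb E\|U_t\|\le\sigma R\sqrt m. \tag{4}
$$

The reversed sequence is also a Markov chain. Applying the same argument to $b=f'\mu_{X_m}$ shows that $V_t:=\mathbb E[b\mid X_{t-1},X_t]-\mathbb E[b\mid X_t]$ satisfies

$$
\sum_{t=1}^m\mathbb E\|V_t\|\le\sigma R\sqrt m. \tag{5}
$$

**Step 4: neighboring datasets.** For each $t$ we have the identity

$$
\lambda^{t-1}_{X_{t-1}}-\lambda^t_{X_t}=-U_t+\mathbb E[a-b\mid X_{t-1},X_t]+V_t+\mathbb E[b-a\mid X_t].
$$

Each of the two conditional expectations has norm at most $2B$. By stationarity, (4) and (5),

$$
\sum_{t=1}^m\mathbb E\|\lambda_X^{t-1}-\lambda_Y^t\|\le4Bm+2\sigma R\sqrt m .
$$

The two ends of the walk satisfy

$$
\lambda_D^m-\lambda_D^0=\mathbb E[a-b\mid X_m=D]+\mathbb E[b-\mu_D\mid X_m=D]+\mathbb E[\mu_D-a\mid X_0=D].
$$

By (3) and (N1), this has norm at most $2B+2\sigma R$. Finally,

$$
m(\lambda_X-\lambda_Y)=\sum_{t=1}^m(\lambda_X^{t-1}-\lambda_Y^t)+(\lambda_X^m-\lambda_X^0),
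$$

and so

$$
\mathbb E\|\lambda_X-\lambda_Y\|\le6B+\frac{4\sigma R}{\sqrt m}. \tag{6}
$$

**Step 5: restoring accuracy.** The measure $\lambda_D$ consists of models trained on datasets near $D$, and we now move them to $D$. For $D',D\in\mathcal F$ with $|D'\triangle D|\le m$, let $r\mu_{D'}$ be the first marginal of $\Gamma_{D',D}$. On the support of $\mu_{D'}$, define

$$
K_{D',D}(h,h')=\frac{\Gamma_{D',D}(h,h')}{\mu_{D'}(h)\max\{\gamma,r(h)\}}+\mathbf 1\{h'=h\}\,\frac{(\gamma-r(h))_+}{\gamma}.
$$

Each row sums to one. For any measure $0\le\xi\le\mu_{D'}$, Lemma 1 and (N2) give

$$
(\xi K_{D',D})(\mathcal T)\le\frac{\mu_D(\mathcal T)+2\delta}{\gamma},\qquad
\|\xi K_{D',D}-\xi\|\le\frac{2B}{\gamma}. \tag{7}
$$

For $D$ in the support of $X$, let $\nu_D$ be the normalization of

$$
\tilde\lambda_D=\frac1m\sum_{t=1}^m\mathbb E[\,aK_{X_0,D}\mid X_t=D\,].
$$

For every other $D$, let $\nu_D=\mu_D$.

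Since $a\le\mu_{X_0}$ and $\tilde\lambda_D$ has mass at least $\omega$, the first bound in (7) gives $\nu\in\mathcal C$. The second gives $\|\tilde\lambda_D-\lambda_D\|\le2B/\gamma$. By (N3) and (6),

$$
\Phi(\nu,w)=\mathbb E\,W(\nu_X,\nu_Y)\le\frac1\omega\left(6B+\frac{4B}\gamma+\frac{4\sigma R}{\sqrt m}\right),
$$

which is at most (2).

**Step 6: the mechanism.** By Step 2, a single family $\nu\in\mathcal C$ satisfies the bound (2) on every edge of $\mathcal E$. Fix an optimal coupling of $\nu_D$ and $\nu_{D'}$ for every pair of neighboring datasets, whether or not they belong to $\mathcal F$.

When the dataset changes from $D$ to $D'$, sample the new model from this coupling, conditionally on the current model. By induction, the model always has the law that $\nu$ assigns to the current dataset. The request costs $W(\nu_D,\nu_{D'})$, which proves (ii).

To complete (i), rearrange (1) to obtain

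$$
\nu_D(\mathcal T)-\mu_D(\mathcal T)\le1-\gamma\omega+2\delta\le4\epsilon+4\delta. \qquad∎
$$

### A.2 Proof of Theorem 2

Any two datasets $D,D'$ are connected through $D\cap D'$ by at most $|D\triangle D'|/m+2$ batches of at most $m$ removals or insertions. The certificate is two-sided, so

$$
\mu_{D'}\le e^{2\epsilon+\epsilon|D\triangle D'|/m}\mu_D .
$$

Define $u_D(h)=\max_{D'}e^{-\epsilon|D\triangle D'|/m}\mu_{D'}(h)$, and let $\nu_D$ be its normalization. Then $\mu_D\le u_D\le e^{2\epsilon}\mu_D$, which gives $e^{-2\epsilon}\mu_D\le\nu_D\le e^{2\epsilon}\mu_D$.

The measures $u_D$ and $u_{D\setminus x}$ agree pointwise within a factor $e^{\epsilon/m}$, and so do their total masses. Hence $\nu$ is $(2\epsilon/m)$-differentially private.

With $\theta=e^{-2\epsilon/m}$, the measure $\nu_{D\setminus x}-\theta\nu_D$ is nonnegative and has mass $1-\theta$. Keep the model with probability $\theta$, and otherwise sample from the normalization of this measure. The result has law $\nu_{D\setminus x}$. ∎

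### A.3 Proof of Theorem 3

**Lemma 2.** *Let $\mathcal H\subseteq[-s,s]^n$, let $\tau>0$, and put $\varphi(u)=\min\{1,\max\{0,u/\tau\}\}$. Suppose that for all $D$ and $i$ the function*

$$
F_{D,i}(h)=h_i\,\varphi\Big(\sum_{j\ne i}\chi_D(j)h_j\Big)
$$

*is 2-Lipschitz for $\kappa$. If the learner of an exact scheme reaches score $\tau$ with probability at least $1/2$, then some request costs at least $\tau/(2n)-s^2/\tau$.*

*Proof.* Let $\nu_D$ be the distributions of the learner, and let $c$ be the largest cost of a first request. Exactness implies $W(\nu_{D\cup i},\nu_{D\setminus i})\le c$.

Draw $D$ uniformly, draw $h\sim\nu_D$, and let $Z=\langle h,\chi_D\rangle$. The variable $Z\varphi(Z)$ is nonnegative, and it is at least $\tau$ when $Z\ge\tau$. Omitting one coordinate from $Z$ changes $\varphi(Z)$ by at most $s/\tau$. Therefore

$$
\frac\tau2\le\mathbb E[Z\varphi(Z)]\le\sum_{i=1}^n\mathbb E[\chi_D(i)F_{D,i}(h)]+\frac{ns^2}{\tau}.
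$$

The function $F_{D,i}$ does not depend on whether $i\in D$. The $i$-th summand thus equals $\frac12\mathbb E[(\nu_{D\cup i}-\nu_{D\setminus i})(F_{D,i})]$, which is at most $c$. ∎

**The task.** Take $n\ge6400s^2m$, $\mathcal H=\{-s,\dots,s\}^n$ and threshold $\tau=n/8$. Join two distinct models by an edge if they differ in at most $m$ coordinates, each by one. Let $d$ be the graph distance, and let $\kappa=\min\{d,2s\}$.

**The learner.** Let $\zeta_1,\dots,\zeta_n$ be independent $\mathcal N(0,s^2)$ variables rounded to the nearest integer. The learner outputs $h_i=\mathbf 1\{i\in D\}+\zeta_i$, clipped to $[-s,s]$.

For uniform $D$, the terms $\chi_D(i)h_i$ are independent and bounded by $s$. Their mean is

$$
\tfrac12P(-s\le\zeta_i\le s-1)\ge\tfrac12P\big(-1<\mathcal N(0,1)<\tfrac12\big)>\tfrac14 .
$$

By Chebyshev's inequality, the learner fails with probability at most $64s^2/n\le0.01$.

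**The certified scheme.** Store $\zeta$ and an independent uniform $J\in\{0,\dots,m-1\}$. At request $k\equiv J\pmod m$, recompute $h$ from the current dataset with the same $\zeta$. At all other requests, do nothing. A recomputation moves along at most one edge, and it occurs with probability $1/m$ at each request.

Given $J$, the published model is the learner's output on a dataset with fewer than $m$ extra examples. Its indicator vector is within Euclidean distance $\sqrt m$ of the correct one.

For $\epsilon<1$, the laws $\mathcal N(u,s^2I)$ and $\mathcal N(v,s^2I)$ are $(\epsilon,\delta)$-indistinguishable whenever $s\epsilon>\|u-v\|_2\sqrt{2\ln(1.25/\delta)}$ (Dwork and Roth, 2014, Theorem 3.22). Rounding, clipping and averaging over $J$ preserve this property. This proves (i).

**The lower bound.** Along an edge, $F_{D,i}$ changes by at most $1+sm/\tau\le2$. Its oscillation is at most $2s$. It is therefore 2-Lipschitz for $\kappa$, and Lemma 2 gives a request of cost at least

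$$
\frac1{16}-\frac{8s^2}{n}\ge0.06 .
$$

Since $\kappa\le2s$, the bound on the probability of a change follows. This proves (ii).

**Bit strings.** Let $\mathcal G$ be the edge set of the graph above, and fix a vertex $h_*$. For $h\in\mathcal H$, let $L_h\subseteq\mathbb F_2^{\mathcal G}$ consist of the edge sets whose odd-degree vertices are exactly $\{h\}\triangle\{h_*\}$. These sets are disjoint, and they are nonempty because the graph is connected.

Adding an edge $\{h,h'\}$ is a bijection from $L_h$ to $L_{h'}$. If $u\in L_h$ and $u'\in L_{h'}$, then $u+u'$ contains a path from $h$ to $h'$. Hence $|u+u'|\ge d(h,h')$.

Encode $u$ by one bit for each $\pi\in\{1,\dots,4s\}^{\mathcal G}$, namely the parity of $u$ on $\{e:\pi_e=1\}$. The new models are the encodings of the elements of $\bigcup_hL_h$. Such a model succeeds if its underlying $h$ does.

If $|u+u'|=\ell$, then $4s$ times the fraction of differing bits is

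$$
2s\left(1-\Big(1-\frac1{2s}\Big)^{\ell}\right)\ \ge\ (1-e^{-1})\min\{\ell,2s\}. \tag{8}
$$

The left side equals $1$ when $\ell=1$.

The new learner draws $h$ as before and then draws $u$ uniformly from $L_h$. Whenever $h$ moves along an edge, the scheme adds that edge to $u$, at unit cost. Given the whole trajectory of $h$, the vector $u$ remains uniform in the current set $L_h$. The published and re-trained models are thus obtained from the original ones by the same random map, so the certificate is preserved.

Conversely, any exact scheme for the new task projects to an exact scheme for the original task. By (8), it has a request of cost at least $0.06(1-e^{-1})>1/30$. ∎

### A.4 Proof of Theorem 4

Let $n$ be a large power of $4$, let $\beta=20/\sqrt n$, and let $\tau=10\sqrt n$. There are binary codes with constant rate, constant relative distance and linear encoding time (Spielman, 1996). The task is to publish the codeword of a vector $h\in\{-1,1\}^n$ with score at least $\tau$.

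The score of $A_\beta$ has mean $2\tau$ and variance at most $n$. It therefore fails with probability at most $0.01$. Sampling and encoding take $O(n)$ time.

Changing one example affects one coordinate, whose probabilities change by a factor of at most $e^{3\beta}$. By advanced composition (Dwork and Roth, 2014, Theorem 3.20), changing $m$ examples gives $(\epsilon',\delta)$-indistinguishable outputs, where

$$
\epsilon'=3\beta\sqrt{2m\ln(1/\delta)}+3\beta m(e^{3\beta}-1).
$$

This is at most $\epsilon$ for some $m=\Omega(n)$, with a constant depending on $\epsilon$ and $\delta$. Maintain $D$ as a bit vector and re-train after every $m$ requests. This takes $O(1)$ amortized time and proves (i).

For (ii), apply Lemma 2 to the decoded vectors, with $s=1$ and the all-or-nothing cost. The Lipschitz condition holds because $|F_{D,i}|\le1$. Some request therefore changes $h$ with probability at least $4.9/\sqrt n$, and every change rewrites $\Omega(n)$ bits of the codeword. ∎

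### A.5 Proof of Theorem 5

Draw $D$ uniformly among the sets of size $n/2$. Draw a uniform $k$-subset $U\subseteq D$, remove its elements in increasing order, and let $D'=D\setminus U$. Let $C$ be the dataset on which the last published model was trained.

The scheme never inspects its models. For fixed $D$ and $U$, it follows that $\mathbb Eh_i=\beta(2P(i\in C)-1)$. By exactness, $P(i\in C)$ depends only on $i$ and $D'$. The expected score equals $\beta(n-2\,\mathbb E|C\triangle D'|)$, so

$$
\mathbb E|C\triangle D'|\le n/20 .
$$

Given $D'$, the set $U$ is a uniform $k$-subset of the complement of $D'$, which has at least $n/2$ elements. Hence $\mathbb E|C\cap U|\le k/10$.

By Markov's inequality, with probability at least $1/3$ we have both $|C\triangle D'|\le3n/20$ and $|C\cap U|\le0.3k$. On this event,

$$
|C\cap D|\ge\frac n2-k-\frac{3n}{20}\ge0.6|D|
\quad\text{and}\quad
|C\cap U|\le0.3k. \tag{9}
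$$

The datasets used during training are independent of $U$ given $D$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) states that the proportion in a sample of size $k$ falls at least $z$ below its mean with probability at most $e^{-2z^2k}$. The probability that any dataset used during training satisfies (9) is therefore at most $Ne^{-0.18k}\le1/12$.

Thus, with probability at least $1/4$, the last published model comes from a run made after training. Averaging gives a fixed $D$ and $U$ for which the same bound holds. ∎
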